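# Undecidability of equilibrium guarantees for multiplayer multicommodity flows

Claude

*Autonomous unpublished manuscript*

**Abstract** In the MULTIPLAYER MULTICOMMODITY FLOW PROBLEM, players pass traffic to each other through contracts, and a conversion function determines how much the contractor has to carry. Bernáth et al. proved that every *safe* instance has an equilibrium. Safety depends neither on the costs and prices nor on the shapes of the conversion functions.

We show that no decidable condition describes exactly when such a guarantee holds. Consider continuous nondecreasing conversion functions with $f(x)\ge x$, $f(0)=0$ and prescribed maxima. Deciding whether an equilibrium exists for all of them, and for all costs and prices, is $\Pi^0_1$-complete, even with two players and a fixed number of contracts. If the costs and prices are given and all but $k$ conversion functions are linear, then the problem, known to be NP-complete for $k=0$, is PSPACE-complete for $k=1$ and $\Pi^0_1$-complete for every $k\ge2$.

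**Keywords** multicommodity flows · equilibria · undecidability

## 1 Introduction

The MULTIPLAYER MULTICOMMODITY FLOW PROBLEM (MMFP) was introduced by Bernáth et al. [2]. Each player routes demands at minimum cost in her own network, and some of her arcs are contracts. Sending $x$ units on such an arc $a$ creates a demand of $f_a(x)$ units for another player. Two theorems on equilibria are proved in [2]. An equilibrium exists for arbitrary continuous increasing functions $f_a$ if the instance is *safe*, that is, if every player can serve all her contracts at full load. Without safety, deciding existence is NP-complete for linear functions.

Safety is a demanding hypothesis, since it provides for loads that may never occur together. Its merit is that it can be checked by linear programming, without knowing the costs or the shapes of the $f_a$. This paper asks how far it can be weakened. Ideally one would have a necessary and sufficient condition on the same data. The NP-completeness result leaves room for such a condition, perhaps one that takes exponential time to check. We prove that, for conversion functions vanishing at zero, no such condition is decidable.

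Conditions on a network that guarantee equilibria for all cost functions have been studied for congestion games, see [7]. Király and Pap [6] examined the computation of equilibria in a linear generalization of MMFP and proved PPAD-completeness. We know of no earlier lower bound beyond NP-hardness for an existence question in MMFP.

Two undecidability results from other areas are related to ours. Horbach, Voigt and Weidenbach [4] encode two-counter machines in linear real arithmetic with an uninterpreted unary function, which need not be continuous. We also use two-counter machines, but our functions must be continuous and monotone, our conditions must be stable under perturbation, and each condition may inspect only two function values. Franek and Krčál [3] show that it is undecidable whether all perturbations of a given size of a system of equations are solvable. Their perturbations are functions of many variables, and their proof rests on homotopy theory.

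The remainder of this section defines the two decision problems, and Section 2 gives the upper bounds. Section 3 encodes a halting computation in two almost linear functions. In Section 4 we prove the main result, Theorem 1: it is undecidable whether a two-player network has an equilibrium for all costs, prices and admissible conversion functions. Section 5 treats given costs and prices. There, Theorem 2 shows that one unknown conversion function leads to PSPACE-completeness and two lead to undecidability.

### 1.1 Definitions and notation

We use the model of [2]. Each player $i$ owns a digraph $D^i$ on a common node set, with capacities $u_a$, costs $c_a\ge0$ and a list of *normal demands*. A *contractual arc*, or *contract*, $a$ also has a contractor $i_a$ different from its owner, a price $p_a\ge0$ and a *conversion function* $f_a:[0,u_a]\to\mathbb R_+$. If the total flow on $a$ is $x_a$, then $i_a$ has a *contractual demand* $f_a(x_a)$ from the tail of $a$ to its head.

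A *feasible solution* consists of one fractional multicommodity flow per player that meets her normal and contractual demands. It is an *equilibrium* if each of these flows has minimum cost when the demands are held fixed. Here a contract costs its owner $c_a+p_a$ per unit. An instance is *safe* if each player can route her normal demands together with the demands $f_a(u_a)$ of all contracts she serves.

Let $\Phi$ be the set of continuous nondecreasing maps of $[0,1]$ onto itself. For $0<\eta\le1/2$, a function in $\Phi$ is *$\eta$-flat* if it is piecewise linear with slopes in $[1-\eta,1+\eta]$. A tuple $f=(f_1,\dots,f_k)$ acts on vectors coordinatewise. It *meets* a set $G\subseteq\mathbb R^k\times\mathbb R^k$ if $(x,f(x))\in G$ for some $x$, and otherwise it *avoids* $G$.

The class $\Pi^0_1$ consists of the complements of recursively enumerable sets. Completeness for it refers to computable many-one reductions.

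### 1.2 Safe and reliable frames

A *frame* consists of the networks, capacities, normal demands and contractors, together with a number $U_a\ge u_a>0$ for each contract. All these numbers are rational. A conversion function is *admissible* if it is continuous and nondecreasing, and

$$f_a(0)=0,\qquad f_a(u_a)=U_a,\qquad f_a(x)\ge x .$$

An *instance on the frame* is obtained by choosing costs, prices and admissible conversion functions. The frame is *reliable* if every instance on it has an equilibrium.

Safety depends only on the frame, and [2, Theorem 2] implies that safe frames are reliable. Our one addition to the assumptions of [2] is $f_a(0)=0$, which says that an unused contract creates no demand. Without it the question is trivial, because the constant functions $f_a\equiv U_a$ make safety necessary even for feasibility.

In the problem RELIABLE($k$) we are given a frame, rational costs and prices, and $k$ contracts designated as *open*. Every other contract has the linear conversion function with multiplier $U_a/u_a$. The question is whether an equilibrium exists for all admissible conversion functions on the open contracts.

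## 2 Polyhedral formulation and upper bounds

Fix a frame and a vector $z$ of contractual demands with $0\le z_a\le U_a$. The routing problems of the players are then independent, so they form a single linear program in the arc-flow variables. The vector $z$ occurs only on its right-hand side.

Let $S$ be a subset of the capacity and nonnegativity constraints. Let $E_S$ be the set of pairs $(x,z)$ such that some flow is feasible for $z$, is tight on $S$, and has total value $x_a$ on each contract $a$. Let $K_S$ be the set of pairs $(c,p)$ for which some feasible dual solution vanishes on the inequalities outside $S$. Then $E_S$ is a rational polytope and $K_S$ is a rational polyhedral cone. By complementary slackness,

$$\text{an equilibrium exists}\iff f\text{ meets }E_S\text{ for some }S\text{ with }(c,p)\in K_S. \tag{1}$$

**Proposition 1** *The instances on a frame that have no equilibrium form an open set, where functions are compared in the uniform norm. Reliability of frames and* RELIABLE($k$) *belong to $\Pi^0_1$.*

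*Proof* The first claim follows from (1), since each $K_S$ is closed and each $E_S$ is compact.

Every admissible function is a uniform limit of admissible rational piecewise linear ones: interpolate on a fine grid after rounding the values up to multiples of $U_a/N$, for large $N$. So if a counterexample exists, there is one with rational piecewise linear data. Such data can be enumerated, and (1) can be checked for them by linear programming. □

**Proposition 2** RELIABLE(0) *is in* NP, *and* RELIABLE(1) *is in* PSPACE.

*Proof* For $k=0$, guess $S$ in (1).

For $k=1$, let $a$ be the open contract. For each $S$ with $(c,p)\in K_S$, intersect $E_S$ with the equations of the linear contracts and project to the $(x_a,z_a)$-plane. This gives a family of possibly degenerate polygons whose vertices have polynomial encoding length. We must decide whether some admissible $f$ avoids all of them.

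Let $X$ consist of all rationals in $[0,u_a]$ up to a polynomial encoding length, chosen so that $X$ contains $0$, $u_a$ and the first coordinates of all vertices. Define $Y\subseteq[0,U_a]$ likewise with a larger bound, so that it contains $X$, $U_a$ and the endpoints of all vertical sections of the polygons over $X$.

Let $x<x'$ be consecutive in $X$. A polygon that enters the open strip between them crosses it as a possibly degenerate trapezoid. A continuous function that avoids this trapezoid is strictly above it at both $x$ and $x'$, or strictly below it at both.

Suppose that $f$ avoids all polygons. For each $x\in X$ with $f(x)\notin Y$, replace $f(x)$ by the midpoint of the gap of $Y$ containing it, and then interpolate linearly on $X$. All comparisons with elements of $Y$ are preserved, so the new function is admissible and avoids the polygons.

Its values have polynomial encoding length. They can be guessed from left to right, keeping two at a time and checking each segment against every $S$ by linear programming. Nondeterministic polynomial space equals PSPACE [9], which is closed under complement. □

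## 3 Encoding a computation in two functions

A *two-counter machine* has finitely many states. In each non-halting state it inspects one of its counters. According to whether that counter is zero or positive, it enters a prescribed state and changes the counter by $0$, by $+1$ or (only if it is positive) by $-1$.

By Minsky's theorem [8], there is a machine $\mathcal M$ for which it is $\Pi^0_1$-complete to decide whether it runs forever from state $q_0$ with counters $(n,0)$. We fix this machine and call $n$ its input.

**Lemma 1** *From $n$ one can compute a union $G\subseteq[0,\frac12]^2\times[0,1]^2$ of rational polytopes, whose number is bounded independently of $n$, with the following properties.*

*(a) If $\mathcal M$ runs forever on $n$, then every pair in $\Phi^2$ meets $G$.*

*(b) If $\mathcal M$ halts on $n$, then for every $\eta$ some pair of $\eta$-flat functions avoids $G$.*

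The proof occupies the rest of this section.

### 3.1 The construction

Name the counters $2$ and $3$. If they hold $i$ and $j$ after $m$ steps, the *position* of the machine is $2^i3^j7^{-n-m}$. Each step multiplies the position by an element of

$$\Lambda=\{1/7,\ 2/7,\ 3/7,\ 1/14,\ 1/21\}.$$

All elements of $\Lambda$ are smaller than $1/2$. Since $i+j\le n+m$, each position of the run is a product of factors $1/7$, $2/7$ and $3/7$.

A *label* is a state or one of the four *guards* $\mathrm{zero}_r$, $\mathrm{pos}_r$ ($r=2,3$). A *fact* is a pair $(\alpha,s)$ of a label and a number. The *initial facts* are $(q_0,(2/7)^n)$, $(\mathrm{zero}_2,1)$ and $(\mathrm{zero}_3,1)$. Further facts are derived by two kinds of rules.

- For each guard $g$ and each $\lambda\in\{1/7,2/7,3/7\}$, a *guard rule* derives $(\hat g,\lambda s)$ from $(g,s)$. Here $\hat g=g$, except that $\hat g=\mathrm{pos}_r$ if $g=\mathrm{zero}_r$ and $\lambda=r/7$.
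- For each non-halting state $q$ and each guard $g$ of the counter it inspects, a *transition rule* derives $(\hat q,\lambda s)$ from $(q,s)$ and $(g,s)$. Here $\hat q$ and $\lambda$ describe the corresponding step of $\mathcal M$.

At each position of the run, the derivable guards are exactly those that hold for the counters. Hence the derivable state facts are exactly the configurations of the run.

A *track* is a label, a transition rule or an extra symbol $*$. Assign to the tracks disjoint closed rational intervals in $(0,\frac12]$, and let $\pi_v$ map $[0,1]$ affinely and bijectively onto the interval of track $v$. Given $\varphi_1,\varphi_2\in\Phi$ and $i\in\{1,2\}$, put

$$t_v(s)=\varphi_i(\pi_v(s))-\pi_v(s),\qquad t'_v(s)=\varphi_{3-i}(\pi_v(s))-\pi_v(s),$$

and let $H=t_*(1)$, $H'=t'_*(1)$. We impose the following conditions for both values of $i$ and all $s\in[0,1]$:

$$H<2H'\quad\text{and}\quad t_\alpha(s)<2H'\qquad\text{for each label }\alpha, \tag{2}$$

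$$t_\alpha(s)>H'\qquad\text{if }(\alpha,s)\text{ is an initial fact}, \tag{3}$$

$$t_q(s)<H'\qquad\text{if }q\text{ is a state and }s\le H', \tag{4}$$

$$t_{\hat g}(\lambda s)>\min\{t'_g(s),\,s\}\qquad\text{for each guard rule}. \tag{5}$$

For each transition rule $\rho$, with data $q,g,\hat q,\lambda$, we also impose

$$t_\rho(s)>t'_g(s), \tag{6}$$

$$t_\rho(s)<t'_q(s)/4\quad\text{or}\quad t_\rho(s)>2\min\{t'_q(s),\,s\}, \tag{7}$$

$$t_{\hat q}(\lambda s)>\min\{t'_\rho(s)/2,\,s\}. \tag{8}$$

The last three conditions express a rule about three facts by comparisons of two values. Condition (7) keeps $t_\rho$ out of a band around $t'_q$. If the guard holds, (6) forces $t_\rho$ above the band, and (8) passes this on to the conclusion.

Each condition involves one value of $\varphi_1$ and one value of $\varphi_2$. Its negation is a system of non-strict linear inequalities in these values and their arguments, and so defines a polytope in $[0,\frac12]^2\times[0,1]^2$. Let $G$ be the union of these polytopes. A pair avoids $G$ if and only if it satisfies (2)–(8). The input $n$ occurs only in (3).

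### 3.2 Infinite runs

*Proof of Lemma 1(a)* Suppose that (2)–(8) hold, and let $h=\min\{H,H'\}$. By (2), we have $h>0$ and $H,H'<2h$. Call a fact $(\alpha,s)$ *visible* if $t_\alpha(s)>h$ and $t'_\alpha(s)>h$. The initial facts are visible by (3).

A rule applied to visible facts at a position $s\ge h$ yields a visible fact. For guard rules this follows from (5). For a transition rule, (6) and (2) give $t_\rho(s)>h>t'_q(s)/4$. Thus $t_\rho(s)>2h$ by (7), and symmetrically $t'_\rho(s)>2h$. Now (8) gives the claim.

If the run is infinite, it has a first configuration $(q,s)$ with $s<h$. The derivation of this fact applies rules only at positions at least $h$, so the fact is visible. This contradicts (4) for the value of $i$ with $H'=h$. □

### 3.3 Finite runs

*Proof of Lemma 1(b)* Choose $\delta>0$ smaller than every position of the run. Let $Z$ be the union of $[0,\delta]$ and the set of all finite products of elements of $\Lambda$, including $1$. Then $Z$ consists of an interval and finitely many isolated points, and $\lambda Z\subseteq Z$ for $\lambda\in\Lambda$. We first define the tracks on $Z$.

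Let $\zeta\in Z$. For a state $q$, put $\ell_q(\zeta)=1$ if $(q,\zeta)$ is derivable, and $\ell_q(\zeta)=1/2$ otherwise. For a guard $g$, put $\ell_g(\zeta)=1$ if $(g,\zeta)$ is derivable or $\zeta\le\delta$, and $\ell_g(\zeta)=0$ otherwise. With $\theta(\zeta)=(2-\zeta)/20$, let $L_\alpha=\ell_\alpha+\theta$ for each label $\alpha$. For a transition rule $\rho$, let

$$L_\rho(\zeta)=\begin{cases}1/5&\text{if }\ell_q(\zeta)=1\text{ and }\ell_g(\zeta)=0,\\ 2\ell_q(\zeta)+2\theta(\zeta/2)&\text{otherwise.}\end{cases}$$

All these functions have values in $(0,3]$ and are affine with slope $-1/20$ on $[0,\delta]$. For each transition rule we have $L_\rho>L_g$ on $Z$. For $\zeta>0$, the guard rules and the transition rules satisfy, respectively,

$$L_{\hat g}(\lambda\zeta)>L_g(\zeta),\qquad L_{\hat q}(\lambda\zeta)>L_\rho(\zeta)/2, \tag{9}$$

and the transition rules also satisfy

$$L_\rho(\zeta)<L_q(\zeta)/4\quad\text{or}\quad L_\rho(\zeta)>2L_q(\zeta). \tag{10}$$

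Indeed, $\theta(\lambda\zeta)>\theta(\zeta/2)>\theta(\zeta)$, and $\ell_{\hat g}(\lambda\zeta)\ge\ell_g(\zeta)$ for guard rules. In the first case of the definition of $L_\rho$, the claims are immediate. In the second case $\ell_{\hat q}(\lambda\zeta)\ge\ell_q(\zeta)$, because $\ell_q(\zeta)=1$ then implies that $\zeta>\delta$ and that both premises of $\rho$ are derivable.

Choose $N\ge10$ so that distinct components of $Z$ have distance at least $10/N$. Put $\tau_*\equiv1$, and for the other tracks define the continuous piecewise linear functions

$$\tau_v(s)=\max_{\zeta\in Z}\bigl(L_v(\zeta)-N|s-\zeta|\bigr).$$

Within $[0,\delta]$, moving $\zeta$ towards $s$ increases the expression, so $\zeta=0$ is a maximizer only for $s=0$. If $s$ is within $3/N$ of $Z$, then its nearest point in $Z$ is a maximizer for every $v$. This is because that point gives at least $-3$, while points of other components give at most $-4$.

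We claim that $t_v=t'_v=H\tau_v$ satisfies (2)–(8) whenever $0<H\le\delta$.

Conditions (2) and (3) hold because $\tau_\alpha\le1.1$ everywhere and $\tau_\alpha(s)>1$ for initial facts. Condition (4) holds because $\tau_q\le0.6$ on $[0,\delta]$, and (6) follows from $L_\rho>L_g$. Conditions (5), (7) and (8) hold at $s=0$ because all tracks are positive there.

Let $s>0$, and let $\zeta$ be a maximizer for $\tau_\rho(s)$. By (9) and $\lambda<1/2$,

$$\tau_{\hat q}(\lambda s)\ge L_{\hat q}(\lambda\zeta)-\lambda N|s-\zeta|>\tau_\rho(s)/2 .$$

This proves (8), and (5) is proved in the same way.

If $t_q(s)<0$, then $2t_q(s)<t_q(s)/4$, so (7) holds for any value of $t_\rho(s)$. Otherwise $s$ is within $3/N$ of $Z$. For its nearest point $\zeta>0$ and $d=N|s-\zeta|$, we then have $\tau_\rho(s)=L_\rho(\zeta)-d$ and $\tau_q(s)=L_q(\zeta)-d$. Subtracting $d\ge0$ from both $L_\rho(\zeta)$ and $L_q(\zeta)$ preserves each alternative of (10). This proves (7) and the claim.

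Finally, define $\tau$ on $[0,1]$ by $\tau\circ\pi_v=\tau_v$, $\tau(0)=\tau(1)=0$ and linear interpolation. It does not depend on $H$. For small $H$, the function $\varphi_1(x)=\varphi_2(x)=x+H\tau(x)$ is therefore $\eta$-flat, and the pair avoids $G$. □

## 4 Results for arbitrary costs

To apply Lemma 1 we need an equilibrium to locate a point of $G$. Since the costs are arbitrary, we cannot rely on a player being indifferent between the arguments at which $\varphi_1$ and $\varphi_2$ might be evaluated. We cannot even predict which of two routes she prefers. We remove the first difficulty by obtaining the arguments as fixed points of further unknown functions. We remove the second by providing a set of constraints for each possible pattern of preferences.

### 4.1 Sampling by fixed points

A *test* on $m$ functions is a pair $(A,Q)$. Here $A:\mathbb R^m\to\mathbb R^m$ is a rational affine map whose linear part has nonnegative entries, and $Q\subseteq[0,\frac34]^m\times[0,1]^m$ is a rational polytope all of whose points $(x,z)$ satisfy $x=A(z)$. A tuple in $\Phi^m$ *meets the test* if it meets $Q$.

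**Lemma 2** *From $n$ one can compute a list of tests on seven functions, of length bounded independently of $n$, with the following properties.*

*(a) If $\mathcal M$ runs forever on $n$, then every tuple in $\Phi^7$ meets some test.*

*(b) If $\mathcal M$ halts on $n$, then for every $\eta$ some tuple of $\eta$-flat functions meets no test.*

*(c) The polytope of some test contains a point with $z=(1,\dots,1)$.*

*Proof* Call the functions $\omega,\kappa_1,\kappa_2,\varphi_1,\varphi_2,\chi_1,\chi_2$. Every test evaluates $\omega$ at $1/2$, and we write $\varepsilon=\omega(1/2)-1/2$. The symbol $s_i$ denotes a fixed point of $\kappa_i$ in $[0,0.7]$. A test expresses this by setting the argument of $\kappa_i$ equal to its value. Functions that are not mentioned are evaluated at $0$, with no condition on their value. The tests are as follows, where (ii)–(iv) also require $0\le\varepsilon\le0.01$.

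(i) $\varepsilon\le0$ or $\varepsilon\ge0.01$.

(ii) $\kappa_{3-i}(s_i+\varepsilon)\ge s_i+\varepsilon$ or $\kappa_{3-i}(s_i+2\varepsilon)\le s_i+2\varepsilon$.

(iii) $|s_1-s_2|\le2\varepsilon$ and $|\varphi_i(s_i)-\chi_i(s_{3-i})|\ge5\varepsilon$.

(iv) The point $(s_1,s_2,\varphi_1(s_1),\varphi_2(s_2))$ is within $10\varepsilon$ of $G$ in the maximum norm.

There is a separate test for each $i\in\{1,2\}$, each alternative, each sign of the last difference in (iii), and each polytope of $G$. Each test evaluates each function once. The argument is at most $0.72$ and is a nondecreasing affine function of the values. The second test in (i) gives (c).

For (a), suppose that no test is met. Then $0<\varepsilon<0.01$. By (ii) and continuity, every fixed point $s\le0.7$ of one $\kappa_i$ is followed by a fixed point of the other in $(s+\varepsilon,s+2\varepsilon)$.

Fix $i$. We obtain a sequence $0=r_0<r_1<\cdots$, with gaps in $(\varepsilon,2\varepsilon)$, that continues until it passes $0.7$. Its even terms are fixed by $\kappa_i$ and its odd terms by $\kappa_{3-i}$. Given $x\in[0,\frac12]$, take an even $j$ with $r_j\le x\le r_{j+2}$. By (iii), both $\varphi_i(r_j)$ and $\varphi_i(r_{j+2})$ are within $5\varepsilon$ of $\chi_i(r_{j+1})$. By monotonicity, $(x,\varphi_i(x))$ is within $10\varepsilon$ of $(r_j,\varphi_i(r_j))$.

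This holds for $i=1,2$. Since $(\varphi_1,\varphi_2)$ meets $G$ by Lemma 1, a test of type (iv) is met, a contradiction.

For (b), take $\varphi_1,\varphi_2$ from Lemma 1 and put $\chi_i=\varphi_i$. Let $\varepsilon=1/(2K+1)$ for a large integer $K$. Let $\omega$ be linear on both halves of $[0,1]$, with $\omega(1/2)=1/2+\varepsilon$. For large $K$ this function is $\eta$-flat, (i) is not met, and by compactness (iv) is not met. As the slopes of $\varphi_i$ are at most $3/2$, (iii) is not met either.

Choose $0=\delta_0<\delta_1<\dots<\delta_K<\varepsilon/2$. Let $\kappa_1=\kappa_2=\kappa$ be an $\eta$-flat function such that $\kappa(x)-x$ is positive on the intervals $(2j\varepsilon-\delta_j,\,2j\varepsilon+\delta_j)$ for $1\le j\le K$, zero at their endpoints and at $0$ and $1$, and negative elsewhere.

A fixed point $s\le0.7$ has the form $2j\varepsilon\pm\delta_j$ with $0\le j<K$. Then $s+\varepsilon$ lies in the negative region, and $s+2\varepsilon$ lies inside the next interval. So (ii) is not met. □

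### 4.2 Networks with affine costs

A *program* has variables $y\in[0,1]^d$ and *outputs* $h_1,\dots,h_r$, which are rational affine maps from this cube to $[0,1]$. Output $h_l$ has an associated *signal* $z_l\in[0,1]$. Each constraint has the form $g(y)\ge0$ or $g(y)\ge z_l$, where $g$ is rational, affine and nonnegative somewhere on the cube.

Let $\gamma\in\mathbb R^d$ and $\psi\in\Phi^r$. A vector $y^*$ is *consistent* if it satisfies the constraints with $z_l=\psi_l(h_l(y^*))$. It is *stable* if it also minimizes $\gamma\cdot y$ subject to the constraints, with the signals held at these values.

The representation of linear equations by multicommodity flows goes back to Itai [5]. We need a version in which every arc load is affine in $y$ and the signals, so that arbitrary arc costs produce a linear objective.

**Lemma 3** *From a program one can compute a frame with two players and $2r$ contracts, all with $U_a=2u_a$, with the following property. Each instance on the frame determines a pair $(\gamma,\psi)$ such that its feasible solutions correspond to the consistent vectors and its equilibria to the stable vectors. Every $\gamma\ge0$ and every tuple $\psi$ of $\eta$-flat functions arise in this way, from the conversion functions $2\psi_l$ and $x\mapsto2x$.*

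*Proof* Add the constraints $1-y_i\ge0$. The *quantities* are the variables $y_i$, the outputs $h_l$, and one function $4g$ for each constraint. Let $\Delta\ge1$ be a rational upper bound for all of them on the cube.

For each quantity $\xi$, player 1 has a normal demand $\Delta$ between two new nodes, joined by two internally disjoint paths called *rails*. Let $X_\xi$ and $\Delta-X_\xi$ be the flow of this commodity on the first and the second rail. We insert various arcs into the rails. These arcs have no common nodes and do not touch the ends of the rails. Unspecified capacities exceed the sum of the maximal demands.

*Equations.* For each quantity other than the variables, we enforce $X_\xi=\xi(X_{y_1},\dots,X_{y_d})$. Clear denominators and replace each term $-X$ by $(\Delta-X)-\Delta$. The equation becomes $R_1+\dots+R_K=b$, where each $R_j$ is a rail flow and repetitions are allowed. It has a solution with all rail flows in $[0,\Delta]$, so $0\le b\le K\Delta$.

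Insert an arc $e_j$ of capacity $\Delta$ into the rail of $R_j$. Add a new source with arcs to the tails of the $e_j$, a new sink with arcs from their heads, and a normal demand $K\Delta-b$ between the two. Treat the complementary equation $\sum_j(\Delta-R_j)=K\Delta-b$ in the same way, on the opposite rails.

*Signals.* Insert a contract $a_l$ of capacity $1$, served by player 2, into the first rail of $h_l$. Player 2 owns a three-arc path from its tail to its head. The middle arc $b_l$ of this path has new endnodes and is a contract of capacity $2$, served by player 1. Put $U_{a_l}=2$ and $U_{b_l}=4$.

Player 1 owns a new *signal path* from the tail of $b_l$ to its head. For each constraint $g\ge z_l$, this path contains a separate arc of capacity $\Delta$, and these arcs have no common nodes. The second rail of $4g$ passes through this arc after all its other inserted arcs, and then goes directly to its sink.

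*Correctness.* The flow of player 2 is forced. Flow $x$ on $a_l$ creates the demand $4\psi_l(x)$ on the signal path, where $\psi_l=\frac14f_{b_l}\circ f_{a_l}\in\Phi$.

Now fix these demands at $4z_l$. The network of player 1 is acyclic. Each contractual demand has only its signal path available, and each quantity has only its two rails.

Every path of an equation commodity uses one of its arcs $e_j$, so $\sum_j(\Delta-R_j)\ge K\Delta-b$. The complementary commodity gives the reverse inequality. Hence the equation holds, and each path carrying flow of this commodity uses exactly one $e_j$. The commodity must therefore send $\Delta-R_j$ along the three-arc path through $e_j$.

Thus the whole flow is determined by $z$ and by $y_i=X_{y_i}$, and every arc load is affine in $(y,z)$. Nonnegativity of $X_{4g}$ says that $g(y)\ge0$. The capacity of a shared arc says that $\Delta-4g(y)+4z_l\le\Delta$, that is, $g(y)\ge z_l$. Conversely, every $y$ satisfying the constraints gives a feasible flow.

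The cost of player 1 is therefore $\gamma\cdot y$ plus a term depending only on $z$, where $\gamma$ is determined by the costs and prices. This proves the correspondence. To obtain a given $\gamma\ge0$, put cost $\gamma_i$ on the first arc of the first rail of $y_i$, and set all other costs and prices to zero. □

### 4.3 Undecidability

**Theorem 1** *Deciding whether a frame is reliable is $\Pi^0_1$-complete. This holds even for frames with two players, a number of contracts bounded by an absolute constant, and $U_a=2u_a$ for all contracts, on which every instance has a feasible solution.*

*Proof* Membership is Proposition 1. For hardness we build a program from the tests of Lemma 2 and apply Lemma 3.

The *main variables* are $x_1,\dots,x_7,w_1,\dots,w_7$ and $v$. An *orientation* selects, for each main variable $y$, one of the expressions $y$ and $1-y$. We denote the selected expression by $\bar y$. A *mode* $\mu$ consists of an orientation and a test $(A,Q)$, and it has a further variable $\beta_\mu$, its *switch*.

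The outputs are $y$ and $1-y$ for all variables $y$, so their number is bounded independently of $n$. We write $z[h]$ for the signal of output $h$. The switches are subject to

$$\beta_\mu\ge z[\beta_\mu],\qquad 1-\beta_\mu\ge z[1-\beta_\mu],\qquad \sum_\mu\beta_\mu=1 . \tag{11}$$

Each mode contributes the constraints

$$2\bar w_i\ge z[\bar x_i]\qquad(i=1,\dots,7), \tag{12}$$

$$\bar x-A(2\bar w)\ge0, \tag{13}$$

$$\bar v-g(\bar x,2\bar w)\ge0\qquad\text{for each inequality }g\le0\text{ defining }Q, \tag{14}$$

$$0\ge z[\bar v], \tag{15}$$

with $C(1-\beta_\mu)$ added to every left-hand side. The constant $C$ is so large that these constraints always hold when $\beta_\mu=0$. To *select* a mode is to set its switch to $1$ and all others to $0$. Every function in $\Phi$ fixes $0$ and $1$, so this satisfies (11), and the resulting signals permit no other values of the switches.

A consistent vector always exists. Select a mode whose test is given by Lemma 2(c), let $(\bar x,2\bar w)$ be the point described there, and put $\bar v=0$.

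Suppose that $\mathcal M$ runs forever on $n$, and let $\gamma$ and $\psi$ be arbitrary. Choose the orientation so that the objective is nondecreasing in each $\bar y$. The seven functions belonging to the outputs $\bar x_i$ meet some test $(A,Q)$ in a point $(x^*,z^*)$. Select the corresponding mode, and put

$$\bar x=x^*,\qquad\bar w=z^*/2,\qquad\bar v=0 .$$

This vector is consistent. Any vector that is feasible for its signals has the same switches, and satisfies $\bar w\ge z^*/2$ by (12). Since $A$ is nondecreasing, (13) gives $\bar x\ge A(z^*)=x^*$. Also $\bar v\ge0$. Our vector is therefore stable, and the frame is reliable.

Suppose now that $\mathcal M$ halts on $n$. Give both outputs $x_i$ and $1-x_i$ the $i$th function of Lemma 2(b). Give the outputs of the switches an $\eta$-flat function lying strictly above the identity on $(0,1)$, and give the remaining outputs the identity. Let the objective be $w_1+\dots+w_7$.

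Assume that a stable vector exists. By (11) its switches are integral, so one mode $(A,Q)$ is selected. Then (15) gives $\bar v=0$, and (14) gives $(\bar x,2\bar w)\in Q$. In particular, $\bar x_j\le3/4$ and $\bar w_j\le1/2$ for all $j$. The seven functions avoid $Q$, so (12) is strict for some $i$, and $0<w_i<1$.

Hold the signals fixed and decrease $w_i$ by a small $\delta>0$. This preserves (12) and (15). Raising the coordinates of $\bar x$, and then $\bar v$, by $O(\delta)$ restores (13) and (14) without leaving the cube. The objective has decreased, a contradiction. So this instance has no equilibrium. □

**Corollary 1** *Every recursively enumerable sufficient condition for reliability fails to hold for some reliable two-player frame. Moreover, no computable function of an unreliable frame bounds the number of linear pieces that the conversion functions need in an instance without an equilibrium.*

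*Proof* A $\Pi^0_1$-complete set is not recursively enumerable, which gives the first claim. By (1), the existence of a counterexample with at most a given number of pieces is a first-order sentence over the real field. Such sentences are decidable [11], so a computable bound would decide reliability. □

*Remark.* The counterexamples in the proof are almost linear, with slopes in $[2-2\eta,2+2\eta]$. Theorem 1 therefore remains true if only such conversion functions are allowed, for any fixed rational $\eta\in(0,\frac12]$. With exactly linear functions, every frame in the proof has an equilibrium for all costs and prices, because the test $\varepsilon\le0$ is met.

*Remark.* Theorem 1 also remains true if only strictly increasing polynomials are allowed. The Bernstein polynomials of an admissible function are admissible and strictly increasing, and they converge to it uniformly, so Proposition 1 applies.

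## 5 Results for given costs

When the costs and prices are given, we can determine the complexity for every number of unknown functions. The lower bounds hold under the restrictions of [2, Theorem 3]. The contracts are *acyclic*, meaning that the digraph from owners to contractors has no cycle. The instance is *almost safe*, meaning that safety fails only because of a single contractual demand.

### 5.1 From formulas to networks

A *formula* is a conjunction of clauses, each of which is a disjunction of non-strict linear inequalities with integer coefficients. Its variables range over $[0,1]$. The next construction adapts the device of [2, Theorem 3], in which a cheap route through an unserviceable contract has to be blocked.

**Lemma 4** *Let $F$ be a formula with distinguished variables $x_1,z_1,\dots,x_k,z_k$. One can construct an input of* RELIABLE($k$) *whose open contracts have $u_a=1$ and $U_a=2$, and which has an equilibrium for the admissible functions $2\varphi_1,\dots,2\varphi_k$ if and only if $F$ has a solution with $z=\varphi(x)$. It has three players and acyclic contracts, it is almost safe, and its other multipliers are $1$. The construction takes polynomial time if the coefficients are given in unary.*

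*Proof* Write each inequality as "a sum of terms is at least $b$", where a term is $y$ or $1-y$ for a variable $y$, and repetitions are allowed. Delete every clause containing an inequality with $b\le0$. For each $i$, add a *special* clause with the single three-term inequality

$$2\varphi_i(x_i)+(1-z_i)+(1-z_i)\ge2 .$$

Different occurrences of an inequality are treated separately.

For each variable $y$, player 1 has a unit demand with two internally disjoint paths, carrying $y$ and $1-y$. Each occurrence of a term is a contract, served by player 2, on the corresponding path. The term $2\varphi_i(x_i)$ is an open contract on the path carrying $x_i$, and the other contracts have multiplier $1$. No two contracts share a node. All capacities are $1$ and all costs and prices are $0$, so every routing is optimal for player 1.

Player 3 has no arcs. Player 2 has one contract $a_0$, with multiplier $1$ and price $0$, served by player 3. The rest of her network is as follows. Unspecified costs are $0$, and unspecified capacities exceed her maximal total demand.

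- Each inequality has an arc $e$ of capacity $b$ on two new nodes. For each of its terms, arcs lead from the tail of the term's contract to the tail of $e$, and from the head of $e$ to the head of the contract. The sum of these contractual demands is the *load* of $e$.
- An ordinary arc $e$ has a parallel arc of cost $2$. A special arc $e$ has instead an arc of cost $2$ from its tail to the tail of $a_0$, and an arc from the head of $a_0$ to its own head.
- Each clause has a unit demand between two new nodes. They are joined by a direct arc of cost $1$, and by a path of cost $0$ that passes through the arcs $e$ of the clause and then through $a_0$.

Players 1 and 2 can route their maximal demands, so the structural claims hold.

In an equilibrium, $a_0$ carries no flow. The clause demands therefore use their direct arcs, and each contractual demand uses its arc $e$ or the parallel arc. In particular, every special load is at most $2$. Each clause has an arc with load at least $b$, since otherwise player 2 could move some flow to the path of cost $0$. Hence $F$ is satisfied and $z_i=\varphi_i(x_i)$.

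Conversely, let player 1 route according to such a solution of $F$. Let player 2 use the direct arcs, and put each load on its arc $e$, with any excess on the parallel arc. Place a toll of $2$ on every arc $e$ with load at least $b$. These arcs are saturated.

With the tolls, any path leaving the tail of a tolled arc has length at least $2$. So the contractual demands use shortest paths, of length $0$ or $2$. The clause demands do too, because each of their other paths leaves the tail of a tolled arc. By complementary slackness the flow of player 2 is optimal. □

### 5.2 One and two open contracts

**Theorem 2** RELIABLE($k$) *is* NP*-complete for $k=0$,* PSPACE*-complete for $k=1$, and $\Pi^0_1$-complete for every $k\ge2$. This holds even for almost safe inputs with three players and acyclic contracts, in which all contracts that are not open have multiplier $1$.*

*Proof* The upper bounds are Propositions 1 and 2. NP-completeness for $k=0$ is due to [2]. The three-player version follows from Lemma 4 by writing Boolean literals as $y\ge1$ and $y\le0$.

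For $k\ge2$, write membership in the set $G$ of Lemma 1 as a formula, add $k-2$ unused pairs of variables, and apply Lemma 4. Since $2\varphi$ is admissible for every $\eta$-flat $\varphi$, the answer is positive exactly if $\mathcal M$ runs forever on $n$.

For $k=1$ we use the familiar correspondence between Boolean formulas and series and parallel composition in the plane, cf. [1]. Consider a quantified Boolean sentence with variables $b_1,\dots,b_n$, quantified in this order, and with matrix in disjunctive normal form. Deciding its truth, or its falsity, is PSPACE-complete [10].

Let $F_0$ have the variables $b_1,\dots,b_n$ and $s_i,t_i$ ($0\le i\le n$). It requires $b_i\in\{0,1\}$. For each $i\ge1$, unless $t_j\in\{0,1\}$ for some $j<i$, it requires

$$5s_{i-1}=1+2b_i+s_i,\quad t_{i-1}=t_i\qquad\text{if }b_i\text{ is universal},$$

$$5s_{i-1}=1+s_i,\quad 2t_{i-1}=b_i+t_i\qquad\text{if }b_i\text{ is existential}.$$

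Finally, unless $t_j\in\{0,1\}$ for some $j\le n$, it requires that $b$ falsifies the matrix. This is a formula of polynomial size with bounded coefficients. Let $W$ be the projection of its solution set to $(s_0,t_0)$.

For $n=0$, the set $W$ is the whole unit square if the sentence is false, and consists of the top and bottom sides if it is true. For $n>0$, it consists of these two sides and affine copies of the sets for $b_1=0$ and $b_1=1$. If $b_1$ is universal, the copies have full height and lie over $[\frac15,\frac25]$ and $[\frac35,\frac45]$. If $b_1$ is existential, they have half height and are stacked over $[\frac15,\frac25]$. Two claims follow by induction on $n$.

*If the sentence is false, every continuous $\tau:[0,1]\to\mathbb R$ with $\tau(0)\in[0,1]$ meets $W$.* Indeed, a function avoiding the two sides stays between them. It enters both copies in the universal case and one copy in the existential case. In either case it enters the copy of a false sentence.

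*If the sentence is true, $W$ is avoided by a piecewise linear $\tau:[0,1]\to(0,1)$ with $\tau(0)=\tau(1)=\frac12$ and slopes at most $5^n$ in absolute value.* Use the scaled functions for both copies in the universal case, and for one true copy in the existential case. Complete them by line segments, whose slopes are at most $5/4$ in absolute value.

Put $H=5^{-n-2}$. Let $F$ state that at least one of the following holds:

- $F_0$ holds, $3x=1+s_0$ and $z-x=Ht_0$;
- $3x=1$, and $z-x\le0$ or $z-x\ge H$.

The numbers $H$ and $Ht_0$ are represented by chains of variables, each one fifth of its predecessor. Distributing the disjunction gives a formula of polynomial size with bounded coefficients.

If the sentence is false, take any $\varphi\in\Phi$ and apply the first claim to $\tau(s)=(\varphi(x)-x)/H$, where $x=(1+s)/3$. Either $\tau(0)\notin[0,1]$ or $\tau$ meets $W$. In both cases $F$ has a solution with $z=\varphi(x)$.

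If the sentence is true, take $\tau$ from the second claim. Put $\varphi(x)=x+H\tau(3x-1)$ on $[\frac13,\frac23]$, and extend it linearly to $\varphi(0)=0$ and $\varphi(1)=1$. This function is $\frac12$-flat, and $F$ has no solution with $z=\varphi(x)$.

By Lemma 4, the resulting input of RELIABLE(1) is positive exactly if the sentence is false. □
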